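\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\title{The price of unknown demand in multi-inventory systems\\ with a control margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-inventory system $\dot x=Bu-w$, where $B$ is any matrix of full row rank. Of the demand we assume only that a planner who knew it in advance could keep the inventory in a target set, using controls in the control set shrunk about its centre by a factor $1-\delta$, $0<\delta\le1/2$. We ask how much the target must be dilated for one causal controller to serve all such demands. When the control set and the target are ellipsoids, the dilation is of order $\sqrt\nu$ for every system and fixed $\delta$, where $\nu$ is the number of octaves occupied by the time constants. When they are boxes, and the dimensions and a condition number are at most $N$, the worst-case dilation is $\Theta(\delta^{-1}\log^2N)$ for $\delta\ge N^{-c}$, with $c>0$ an absolute constant. The upper bound also holds for box controls and an ellipsoidal target. On systems of the same class, the saturated linear law $u=-\sat(kHx)$ with $BH=\Id$ can need a dilation $\Omega(\sqrt N)$.
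\end{abstract}

\section{Introduction}
We study a set of buffers whose levels accumulate the difference between controlled flows and an unknown demand. The flows are subject to hard bounds, and the levels must stay in a target set. Bauso, Giarr\'e and Pesenti~\cite{BGP07} give conditions under which a saturated linear feedback achieves this, for controls in an ellipsoid or in a box. As in~\cite{BRU97,BMU00}, they assume that the demand lies at each instant in a known set $\W$. Stabilizability then amounts to the inclusion of $\W$ in the interior of the set $B\U$ of deliverable flows.

That inclusion says that every demand can be met at once, with no stock at all. Inventory, however, is held to meet bursts that exceed the capacity. Models that allow bursts constrain the demand over time, through leaky buckets~\cite{C91} or budgets of uncertainty~\cite{BT06}. In every such model there is an obvious necessary condition: each demand signal must be manageable by a planner who knows it in advance. Our aim is to determine how far this condition is from being sufficient. We grant the controller a relative margin $\delta\in(0,1/2]$ on the flows, and we call \emph{price of unknown demand} the least dilation of the target that lets one causal controller serve every demand that the planner can serve.

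Our results are the following. They require no structure on the process matrix $B$ beyond full row rank.

When the control set and the target are ellipsoids, we determine the price of each system up to a factor depending only on $\delta$. It lies between $\sqrt\nu/14$ and $70\,\delta^{-3}\sqrt\nu$, where $\nu$ counts the octaves that contain a time constant of the system (Theorem~\ref{th:ell}). An explicit static feedback attains the upper bound.

When the controls lie in a box and the target is a box or an ellipsoid, the price is
\[
O\!\left(\frac1\delta\,\log\frac{\kappa}{\delta}\,\log\frac{(m+n)\kappa}{\delta}\right).
\]
Here $n$ and $m$ are the numbers of buffers and controls, and $\kappa$ is the ratio of the slowest to the fastest time scale (Theorem~\ref{th:up}). For $m,n,\kappa,1/\delta\le N$ this is $O(\delta^{-1}\log^2N)$. For box targets and $\delta\ge N^{-c}$ we construct systems on which no causal controller does better (Theorem~\ref{th:low}). We also give a system in this class on which the saturated linear laws of~\cite{BGP07,BBGP13} need a dilation $\Omega(\sqrt N)$ for every value of the scalar gain.

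The closest earlier work is in adversarial queueing, where the models are packet networks. Aiello et al.~\cite{AKOR00} serve all traffic that can be routed with some slack, using buffers polynomial in the size of the network. Bounds independent of the size are known for trees with one destination~\cite{MP16}, and~\cite{MPR19} lists general topologies as an open direction. Comparison with a clairvoyant is also the subject of competitive control~\cite{GH23}, which treats quadratic costs without hard bounds, and of convex body chasing~\cite{FL93}. In the latter the optimal ratio is linear in the dimension~\cite{S20,C26}, and a logarithmic ratio with slack is known for packing and covering constraints~\cite{BBLS23}. We know of no earlier polylogarithmic bound for an arbitrary process matrix under hard bounds on both flows and levels.

Several tools are borrowed. The hyperbolic cosine potential goes back to Spencer~\cite{S77}, and its vector form is that of Pinelis~\cite{P94}. Random signs in orthogonal directions are the standard adversary in convex body chasing~\cite{FL93}, and we use the fourth moment method~\cite{B97} to keep our example small. The feedback of Section~\ref{sec:ec} is similar in spirit to nested saturations~\cite{T92}. The main new ingredient is Lemma~\ref{le:sel}. It selects, causally and at every time scale, a plan that would have served the recent demand, in such a way that the discrepancies between the plans largely cancel.

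Section~\ref{sec:pf} states the problem. Section~\ref{sec:ec} treats ellipsoidal constraints and Section~\ref{sec:pc} polytopic ones. Section~\ref{sec:c} lists what remains open.

\section{Problem Formulation}\label{sec:pf}
The buffer levels $x(t)\in\R^n$ evolve according to
\begin{equation}\label{eq:sys}
\dot x(t)=Bu(t)-w(t),\qquad u(t)\in\U\subset\R^m,
\end{equation}
where $B$ has rank $n$ and the demand $w:[0,\infty)\to\R^n$ is locally integrable. The target is a set $\Pi\subset\R^n$. In the \emph{ellipsoidal case},
\[
\U=\{u:u^\top R_uu\le1\},\qquad \Pi=\{x:x^\top Px\le1\},
\]
with $R_u$ and $P$ positive definite. In the \emph{polytopic case}, $\U=\{u:u^-\le u\le u^+\}$ with $u^-<u^+$, and $\Pi$ is a full-dimensional box or ellipsoid centred at the origin. We subtract $\bar u=(u^++u^-)/2$ from $u$ and $B\bar u$ from $w$, so that $\U$ is centred at the origin too. We write $\|\cdot\|_\U$ and $\|\cdot\|_\Pi$ for the norms with unit balls $\U$ and $\Pi$, and $|\cdot|$ for the Euclidean norm. The \emph{condition number} of the system is
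\[
\kappa=\min\{t_2/t_1:\ t_1,t_2>0,\ t_1B\U\subseteq\Pi\subseteq t_2B\U\}.
\]

Throughout, $0<\delta\le1/2$. Let $\D_\delta$ be the set of demands $w$ for which there are a measurable $f$ and a locally absolutely continuous $y$ with
\begin{equation}\label{eq:plan}
\dot y=Bf-w,\qquad f(t)\in(1-\delta)\U,\qquad y(t)\in\Pi\qquad(t\ge0).
\end{equation}
We call $(f,y)$ a \emph{clairvoyant plan} for $w$. For a box, the margin applies to the lower bounds as well as to the upper bounds.

A \emph{causal controller} assigns to each demand a measurable control with values in $\U$, so that two demands that agree a.e.\ on $[0,t]$ receive controls that agree a.e.\ on $[0,t]$. Our lower bounds apply to all such controllers. Those that we construct measure only the state.

\begin{problem}\label{pr:1}
Find the infimum $\alpha(\delta)$ of the numbers $\alpha$ for which some causal controller, started from $x(0)=0$, keeps $x(t)\in\alpha\Pi$ for all $t\ge0$ and all $w\in\D_\delta$.
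\end{problem}

\begin{remark}
The choice $x(0)=0$ costs little. Scaling $\U$ only changes the unit of time, and $1-\delta\le(1-\delta/2)^2$. We may therefore serve the demand with controls in $(1-\delta/2)\U$ and use the remaining $(\delta/2)\U$ to cancel $x(0)$. For any $\alpha>\alpha(\delta/2)$, this drives every initial state into $\alpha\Pi$ in finite time and keeps it there.
\end{remark}

\begin{example}
Take the example of~\cite{BGP07}: $B=[1\ \ 1]$, $-2\le u_1\le3$, $-2\le u_2\le1$ and $\Pi=[-1,1]$. Then $B\U=[-4,4]$. With $c=4(1-\delta)$, a demand belongs to $\D_\delta$ exactly when
\[
\Big|\int_s^tw\Big|\le c\,(t-s)+2\qquad\text{for all }0\le s\le t.
\]
Necessity follows by integrating~(\ref{eq:plan}). For sufficiency, the function $t\mapsto\inf_s\{\int_0^sw+1+c|t-s|\}$ is $c$-Lipschitz and within distance $1$ of $\int_0^tw$, so its derivative can serve as $Bf$. In particular, the values $w(t)$ may be arbitrarily large.
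\end{example}

Both of our lower bounds are built from one elementary demand. For an interval $I$, we denote by $s_I$ and $e_I$ its left and right endpoints and by $|I|$ its length. The \emph{pulse} on $I$ with sign $\sigma=\pm1$ is the function equal to $2\sigma/|I|$ on the last quarter of $I$ and to zero elsewhere.

\begin{lemma}\label{le:pulse}
Let one buffer obey $\dot z=v/|I|-\omega$, $z(0)=0$, where $v$ is a control with $|v|\le1$ and $\omega$ is the pulse on $I$ with sign $\sigma$.
\begin{enumerate}
\item[(i)] If $v=\sigma/2$ on $I$ and $v=0$ elsewhere, then $|z|\le3/8$ on $I$ and $z=0$ elsewhere.
\item[(ii)] Let $\sigma$ be uniformly random and independent of the whole demand before the last quarter of $I$. Then every causal controller has $\E|z(e_I)|\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows by integration. In (ii), the level at the start of the last quarter is independent of $\sigma$. During that quarter the demand changes $\sigma z$ by $-1/2$, and the control changes it by at most $1/4$. Hence $\E[\sigma z(e_I)]\le-1/4$.
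\end{proof}

\section{Ellipsoidal constraints}\label{sec:ec}
Let $\Phi=(BR_u^{-1}B^\top)^{-1}$ and $H=R_u^{-1}B^\top\Phi$. These are the matrices of~\cite[Section~3]{BGP07}. They satisfy $BH=\Id$, $H^\top R_uH=\Phi$ and $B\U=\{b:b^\top\Phi b\le1\}$. The \emph{time constants} $\tau_1,\dots,\tau_n$ are the square roots of the eigenvalues of $P^{-1}\Phi$. Choose coordinates in which $P=\Id$ and $\Phi=\diag(\tau_j^2)$, and put $v_j=\tau_j(Bu)_j$. System~(\ref{eq:sys}) becomes
\begin{equation}\label{eq:diag}
\dot x_j=v_j/\tau_j-w_j,\qquad |v|\le1,\qquad \Pi=\{x:|x|\le1\},
\end{equation}
and every such $v$ is realized through $H$. In this section we write the clairvoyant control $f$ in the same coordinates, so that $|f|\le1-\delta$. Let $\nu$ be the number of distinct values of $\lfloor\log_2\tau_j\rfloor$. Since $\kappa=\max_j\tau_j/\min_j\tau_j$, we have $\nu\le\min\{n,2+\log_2\kappa\}$.

We will divide the buffers into groups, from the slowest to the fastest, and saturate one group at a time. For a vector $z=(z_1,\dots,z_G)$ made of $G$ subvectors, define
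\[
\rho_g=\sqrt{1+|z_g|^2},\qquad Q_g=\rho_g\rho_{g+1}\cdots\rho_G,\qquad F_g(z)=z_g/Q_g,
\]
and let $F=(F_1,\dots,F_G)$. A large level in one group thus reduces the effort spent on all slower groups.

\begin{lemma}\label{le:F}
The map $F$ is $1$-Lipschitz, and $\sum_{h\ge g}|F_h|^2=1-Q_g^{-2}$ for every $g$.
\end{lemma}
\begin{proof}
With $Q_{G+1}=1$ we have $|F_h|^2=Q_{h+1}^{-2}-Q_h^{-2}$, which gives the identity. Next let $p_0=1\in\R$ and $p_g=(p_{g-1},z_g)/\rho_g$. Each $p_g$ is a unit vector and is the Euclidean projection of $(p_{g-1},z_g)$ onto the unit ball. Projections are nonexpansive, so by induction $|p_g(z)-p_g(z')|^2\le\sum_{h\le g}|z_h-z'_h|^2$. Finally, $p_G=(1/Q_1,F)$.
\end{proof}

The next lemma bounds each group independently of the number of groups.

\begin{lemma}\label{le:iss}
Let $\Gamma\ge7\delta^{-3/2}$, and let $S_1,\dots,S_G>0$ satisfy $S_{g+1}\le S_g/\Gamma$. Suppose that
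\[
S_g\dot z_g=d_g-F_g(z)\quad(g=1,\dots,G),\qquad |d(t)|\le1-\delta/2,\qquad |z(0)|\le1.
\]
Then $\rho_g(t)^2\le4/\delta$ for all $g$ and all $t\ge0$.
\end{lemma}
\begin{proof}
We use downward induction on $g$, so assume the claim for all $h>g$. Put $\theta_g=1$ and $\theta_{h+1}=\rho_h\theta_h$ for $h\ge g$, and write $Q=Q_g=\theta_{G+1}$. Consider
\[
V=\tfrac12\sum_{h\ge g}S_h\theta_h|z_h|^2.
\]
Since $\theta_h\ge1$ and $\theta_h^2|z_h|^2=\theta_{h+1}^2-\theta_h^2$,
\begin{equation}\label{eq:sand}
\tfrac12S_g(\rho_g^2-1)\le V\le\tfrac12S_g(Q^2-1).
\end{equation}
As $\theta_hz_h=QF_h$, we have almost everywhere
\[
\dot V=Q\sum_{h\ge g}\langle F_h,d_h-F_h\rangle+\tfrac12\sum_{h>g}S_h\dot\theta_h|z_h|^2.
\]
By Lemma~\ref{le:F}, the first term is at most $Q(Q^{-2}-\delta/2)$.

For the second term, $|\dot z_l|\le2/S_l$ gives $|\dot\rho_l|/\rho_l\le|z_l||\dot z_l|/\rho_l^2\le1/S_l$. Therefore
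\[
S_h|\dot\theta_h|\le\theta_h\sum_{l<h}S_h/S_l\le\theta_h/(\Gamma-1).
\]
For $h>g$ the induction hypothesis gives
\[
\theta_h|z_h|^2=(\rho_h+1)(\theta_{h+1}-\theta_h)\le3\delta^{-1/2}(\theta_{h+1}-\theta_h).
\]
The sum telescopes, and $\Gamma-1\ge6\delta^{-3/2}$. So the second term is at most $\delta Q/4$, and
\[
\dot V\le Q\,(Q^{-2}-\delta/4).
\]

Let $V^*=\frac12S_g(4/\delta-1)$. By~(\ref{eq:sand}), $V>V^*$ implies $Q^2>4/\delta$ and hence $\dot V<0$. Initially $Q^2\le\exp(|z(0)|^2)<4/\delta$, so $V(0)\le V^*$. Thus $V\le V^*$ at all times, and~(\ref{eq:sand}) gives the claim for $g$.
\end{proof}

\begin{theorem}\label{th:ell}
For every system~(\ref{eq:sys}) in the ellipsoidal case and every $0<\delta\le1/2$,
\[
\tfrac1{14}\sqrt\nu\ \le\ \alpha(\delta)\ \le\ 70\,\delta^{-3}\sqrt\nu.
\]
The upper bound is attained by a smooth static state feedback.
\end{theorem}
\begin{proof}
(\emph{Upper bound}). Let $\Gamma$ be the power of two in $[7\delta^{-3/2},14\delta^{-3/2})$. Let $\hat\tau_j$ be the integer power of $\Gamma$ in $(\tau_j,\Gamma\tau_j]$. It depends only on $\lfloor\log_2\tau_j\rfloor$, so it takes $G\le\nu$ values $T_1>\dots>T_G$. Group the coordinates by these values. Put $\hat x_j=x_j\tau_j/\hat\tau_j$, and use in~(\ref{eq:diag}) the feedback
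\begin{equation}\label{eq:fb}
v=-F(\delta\hat x/2).
\end{equation}
By Lemma~\ref{le:F}, it is Lipschitz and $|v|\le1$.

Let $(f,y)$ be a clairvoyant plan, and rescale $y$ in the same way, so that $|\hat y|\le1$. The vector $z=\delta(\hat x-\hat y)/2$ satisfies $S_g\dot z_g=v_g-f_g=d_g-F_g(z)$, where $S_g=2T_g/\delta$ and
\[
d=F(z)-F(z+\delta\hat y/2)-f.
\]
Lemma~\ref{le:F} gives $|d|\le\delta/2+1-\delta$. Also $|z(0)|\le1$, so Lemma~\ref{le:iss} gives $|z|\le2\sqrt{G/\delta}$. Hence
\[
|x|\le\Gamma|\hat x|\le14\,\delta^{-3/2}\big(1+4\delta^{-3/2}\sqrt\nu\big)\le70\,\delta^{-3}\sqrt\nu.
\]

(\emph{Lower bound}). Take one coordinate from every fifth occupied octave. After renumbering, we have $J\ge\nu/5$ coordinates with $\tau_{j+1}\le\tau_j/16$. Let $I_1,\dots,I_J$ be consecutive intervals with $|I_j|=\tau_j$. Let $w_j$ be the pulse on $I_j$, with independent uniform signs, and let the other components of $w$ vanish. The intervals are disjoint, so $w\in\D_\delta$ by Lemma~\ref{le:pulse}(i).

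Between the end of $I_j$ and the end $T$ of $I_J$, the level $x_j$ moves by at most $\sum_{l>j}\tau_l/\tau_j\le1/15$. By Lemma~\ref{le:pulse}(ii), $\E|x_j(T)|\ge1/6$. Thus $\E|x(T)|\ge\sqrt J/6\ge\sqrt\nu/14$.
\end{proof}

\begin{example}
If $P$ is a multiple of $\Phi$, then $\nu=1$ and~(\ref{eq:fb}) is a smoothed form of the radially saturated law of~\cite[Theorem~4]{BGP07}. The price is then bounded independently of $n$. If instead $\tau_j=2^j$, no causal controller achieves a dilation below $\sqrt n/14$.
\end{example}

\section{Polytopic constraints}\label{sec:pc}
To treat both kinds of target at once, we assume only that
\begin{equation}\label{eq:norms}
\|u\|_\U=\max_{i\le q_1}|C_iu|,\qquad \|x\|_\Pi=\max_{i\le q_2}|D_ix|,\qquad q=q_1+q_2,
\end{equation}
for some matrices $C_i$ and $D_i$. In the polytopic case, $q=m+n$ for a box target and $q=m+1$ for an ellipsoidal one. We choose the unit of time so that
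\[
B\U\subseteq\Pi\subseteq\kappa B\U,
\]
and we set $L=\lceil\log_2(4\kappa/\delta)\rceil$.

The controller reviews the past at $L$ time scales. At each review it selects a constant control that would have served the period just ended. It then delivers, slowly, the difference between this selection and those made for the two halves of the period.

A \emph{block} of level $k\in\{0,\dots,L\}$ is an interval $I=[i2^k,(i+1)2^k)$ with $i\ge0$ an integer. If $k\ge1$, its two halves are denoted by $I'$ and $I''$. If $k<L$, its parent is denoted by $\hat I$. Let $w(I)=\int_Iw$, which can be computed at time $e_I$ from the state and the past controls. Define
\[
\mathcal C_I=\begin{cases}(1-\delta)\U&\text{if }k=0,\\[2pt]
\big\{g\in(1-\delta)\U:\ \big\||I|Bg-w(I)\big\|_\Pi\le2\big\}&\text{if }k\ge1.\end{cases}
\]
Let $w\in\D_\delta$ have the clairvoyant plan $(f,y)$, and let $f_I$ be the mean of $f$ over $I$. Since $|I|Bf_I-w(I)=y(e_I)-y(s_I)$,
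\begin{equation}\label{eq:truth}
f_I\in\mathcal C_I\ \text{ for all }I,\qquad f_I=\tfrac12(f_{I'}+f_{I''})\ \text{ if }k\ge1.
\end{equation}

A \emph{selection} is a choice of $g_I\in\mathcal C_I$ for each block. Its \emph{residuals} and, for $k\ge1$, its \emph{revisions} are
\[
\xi_I=|I|Bg_I-w(I),\qquad d_I=g_I-\tfrac12(g_{I'}+g_{I''}).
\]
At positive levels $\|\xi_I\|_\Pi\le2$. At level $0$ we have $\|\xi_I\|_\Pi\le\|B(g_I-f_I)\|_\Pi+2\le4$. Therefore
\begin{equation}\label{eq:rev}
\|d_I\|_\U\le2,\qquad |I|Bd_I=\xi_I-\xi_{I'}-\xi_{I''},\qquad \big\||I|Bd_I\big\|_\Pi\le10.
\end{equation}

The selection $g_I=f_I$ has no revisions, but the controller does not know it. Its mere existence is enough to make the revisions cancel as independent random terms would. Call \emph{test} a nonempty finite family $\F$ of pairwise disjoint blocks of positive level, together with matrices $A_I$, $I\in\F$, of a common size, such that $|A_Id_I|\le1$ for every $w\in\D_\delta$ and every selection.

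\begin{lemma}\label{le:sel}
Fix a finite union of blocks of level $L$, and at most $M$ tests whose blocks lie in it. There is a causal rule that selects $g_I$ for each block in this union, at time $s_I$ if $I$ has level $0$ and at time $e_I$ otherwise, such that for every $w\in\D_\delta$ and every test
\[
\Big|\sum_{I\in\F}A_Id_I\Big|\le\sqrt{2|\F|\ln(2M)}.
\]
\end{lemma}
\begin{proof}
Let $\eta>0$, and let $S$ and $a$ be vectors with $|a|\le1$. Put $\lambda=\langle S,a\rangle/|S|$, with $\lambda=0$ if $S=0$. Then
\[
|S+a|^2\le\tfrac{1+\lambda}2(|S|+1)^2+\tfrac{1-\lambda}2(|S|-1)^2.
\]
The function $t\mapsto\cosh(\eta\sqrt t)$ is increasing and convex on $[0,\infty)$, so
\begin{equation}\label{eq:cosh}
\cosh(\eta|S+a|)\le\cosh\eta\,\cosh(\eta|S|)+\lambda\sinh\eta\,\sinh(\eta|S|).
\end{equation}

List the blocks of a test $\F$ from left to right as $I_1,\dots,I_b$. Define
\[
\eta=\sqrt{2\ln(2M)/b},\qquad S_j=\sum_{i\le j}A_{I_i}d_{I_i},\qquad W_j=\frac{\cosh(\eta|S_j|)}{(\cosh\eta)^j},
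\]
and write $W_\F=W_b$. We have $W_0=1$ and, by~(\ref{eq:cosh}),
\begin{equation}\label{eq:step}
W_j\le W_{j-1}+\langle\pi_{\F,I_j},d_{I_j}\rangle,\qquad
\pi_{\F,I_j}=\frac{\sinh\eta\,\sinh(\eta|S_{j-1}|)}{(\cosh\eta)^j\,|S_{j-1}|}\,A_{I_j}^\top S_{j-1},
\end{equation}
where $\pi_{\F,I_j}=0$ if $S_{j-1}=0$. Define the price of a block as $\pi_I=\sum_{\F\ni I}\pi_{\F,I}$, the sum being over tests. Thus $\pi_I=0$ at level $0$. At level $L$ we put $\pi_{\hat I}=0$. The rule is
\begin{equation}\label{eq:rule}
g_I\in\arg\min_{g\in\mathcal C_I}\ \big\langle\pi_I-\tfrac12\pi_{\hat I},\,g\big\rangle,
\end{equation}
with ties broken by least Euclidean norm.

The blocks of a test are disjoint, so $\pi_I$ depends only on selections for blocks that end by time $s_I$. Both prices in~(\ref{eq:rule}) are therefore available at time $s_I$, once those blocks have been processed. The set $\mathcal C_I$ is known in advance at level $0$, and at time $e_I$ otherwise. Hence the rule has the stated timing.

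Sum~(\ref{eq:step}) over all $j$ and all tests, and then use~(\ref{eq:rule}) and~(\ref{eq:truth}):
\begin{align*}
\sum_\F(W_\F-1)&\le\sum_{|I|>1}\langle\pi_I,d_I\rangle
=\sum_I\big\langle\pi_I-\tfrac12\pi_{\hat I},g_I\big\rangle\\
&\le\sum_I\big\langle\pi_I-\tfrac12\pi_{\hat I},f_I\big\rangle
=\sum_{|I|>1}\big\langle\pi_I,f_I-\tfrac12(f_{I'}+f_{I''})\big\rangle=0.
\end{align*}
Each $W_\F$ is positive, so $W_\F\le M$. Since $\cosh\eta\le e^{\eta^2/2}$, we obtain $\eta|S_b|\le\ln(2M)+b\eta^2/2$, which is the claim.
\end{proof}

\begin{theorem}\label{th:up}
There is an absolute constant $C$ such that, for every system~(\ref{eq:sys}) satisfying~(\ref{eq:norms}) and every $0<\delta\le1/2$,
\[
\alpha(\delta)\le\frac C\delta\,\ln\frac\kappa\delta\,\ln\frac{q\kappa}\delta.
\]
\end{theorem}
\begin{proof}
(\emph{Parameters}). Put $\ell=40\ln(q\kappa/\delta)$, so that $\ell\ge L$. Let $R$ be the least integer with $2^R\ge120^2L\ell/\delta^2$, and set
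\[
K=2^R-1,\qquad E=2^{L+R},\qquad M=4qRE,\qquad \Lambda=15\sqrt{2^RL\ell}.
\]
We have $2^L\le8\kappa/\delta$, $R\le2^R\le2\cdot120^2\ell^2/\delta^2$ and $q\kappa/\delta\ge4$. It follows that
\[
\ln(2M)\le5\ln(q\kappa/\delta)+4\ln\ell+25\le\ell.
\]
The choice of $R$ also gives
\begin{equation}\label{eq:Lam}
2\Lambda/K\le60\sqrt{L\ell/2^R}\le\delta/2,\qquad \Lambda=O(L\ell/\delta).
\end{equation}

(\emph{The control}). A block $I$ of positive level is \emph{active} at the integer time $T$ if $0\le T-e_I<K|I|$. Let $\mathcal A_T$ be the set of these blocks, and put $\lambda_{T,I}=1-(T-e_I)/(K|I|)\in(0,1]$ for $I\in\mathcal A_T$. On $[T,T+1)$ apply
\begin{equation}\label{eq:u}
u(t)=g_{[T,T+1)}+\frac1K\sum_{I\in\mathcal A_T}d_I+h(t).
\end{equation}
The term $h$ clears the residuals of level $L$. It vanishes on $[0,2^L)$. On the block of level $L$ that follows the block $J$ of level $L$, it is a constant with $2^LBh=-\xi_J$. As $\xi_J\in2\Pi\subseteq2\kappa B\U$, we can take $\|h\|_\U\le2\kappa/2^L\le\delta/2$. If some $\mathcal C_I$ is empty, or if~(\ref{eq:u}) leaves $\U$, the controller switches to $u=0$. We will see that this never happens for $w\in\D_\delta$.

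(\emph{The tests}). A block is active exactly when $1\le(T-s_I)/|I|<2^R$. Divide $\mathcal A_T$ into classes $r=0,\dots,R-1$ according to
\begin{equation}\label{eq:class}
2^r|I|\le T-s_I<2^{r+1}|I|.
\end{equation}
Class $r$ has at most $2^r$ blocks of each level. If $r\ge1$ and two blocks $I,J$ of class $r$ have $|J|\ge4|I|$, then
\begin{equation}\label{eq:disj}
e_J\le T-(2^r-1)|J|\le T-2^{r+1}|I|<s_I.
\end{equation}
So, within a class $r\ge1$, the blocks whose levels have a given parity are pairwise disjoint.

Divide time into epochs $[jE,(j+1)E)$, $j\ge0$. The blocks of epoch $j$ can be active only at the $2E$ integer times in $[jE,(j+2)E)$. For each such $T$, each class $r\ge1$ and each parity, take the corresponding blocks of the epoch, if there are any. Equip this family with each of the $q$ systems of matrices
\begin{equation}\label{eq:tests}
A_I=\tfrac12C_i\quad(i\le q_1),\qquad A_I=\tfrac1{10}\lambda_{T,I}|I|\,D_iB\quad(i\le q_2).
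\end{equation}
By~(\ref{eq:rev}) these are tests, and there are at most $M$ of them. In each epoch we select the $g_I$ by Lemma~\ref{le:sel}.

Now fix $w\in\D_\delta$, a time $T$, and one of the $q$ systems~(\ref{eq:tests}). Class $0$ has at most $L$ blocks. The active blocks lie in at most two epochs, so each class $r\ge1$ splits into at most four tests of at most $2^rL$ blocks each. Therefore
\begin{equation}\label{eq:main}
\Big|\sum_{I\in\mathcal A_T}A_Id_I\Big|\le L+4\sum_{r=1}^{R-1}\sqrt{2^{r+1}L\ell}\le L+14\sqrt{2^RL\ell}\le\Lambda.
\end{equation}

(\emph{Bound on the flows}). The sets $\mathcal C_I$ are nonempty by~(\ref{eq:truth}). By~(\ref{eq:main}) and~(\ref{eq:Lam}), the middle term of~(\ref{eq:u}) has $\U$-norm at most $2\Lambda/K\le\delta/2$. Hence $\|u\|_\U\le(1-\delta)+\delta/2+\delta/2=1$.

(\emph{Bound on the levels}). Integrating~(\ref{eq:sys}) up to an integer time $T$ gives
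\[
x(T)=\sum_{\substack{|I|=1\\ e_I\le T}}\xi_I+\sum_{\substack{|I|>1\\ e_I\le T}}|I|Bd_I+\int_0^TBh-\sum_{I\in\mathcal A_T}\lambda_{T,I}|I|Bd_I.
\]
By~(\ref{eq:rev}), the first two sums telescope to the sum of $\xi_I$ over the maximal blocks contained in $[0,T)$. These are the completed blocks of level $L$ and at most one block of each lower level. The integral cancels all the residuals of level $L$, except for a fraction of the last one. So the first three terms together have $\Pi$-norm at most $4L+2$. By~(\ref{eq:main}), the last term has $\Pi$-norm at most $10\Lambda$.

For $t\in[T,T+1)$, the difference $x(t)-x(T)=\int_T^tB(u-f)+y(t)-y(T)$ has $\Pi$-norm at most $4$. Thus $\|x(t)\|_\Pi\le10\Lambda+4L+6=O(L\ell/\delta)$.
\end{proof}

\begin{remark}
The controller~(\ref{eq:u}) is a centralized sampled-data feedback. Each selection~(\ref{eq:rule}) is a linear program when $\U$ and $\Pi$ are boxes, and a second order cone program in general. The number of tests per epoch is polynomial in $q$, $\kappa$ and $1/\delta$.
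\end{remark}

\begin{example}
Let $B$ be the incidence matrix of a connected network, with the row of the external node deleted. Let $\U$ and $\Pi$ be boxes whose half-widths lie in $[1,\gamma]$. Then $B\U\subseteq m\gamma\Pi$, and routing along a spanning tree shows that $\Pi\subseteq n\gamma B\U$. Hence $\kappa\le mn\gamma^2$ and $\alpha(\delta)=O(\delta^{-1}\log^2(m\gamma/\delta))$, whatever the topology.
\end{example}

\subsection{Optimality of the bound}
We now show that both logarithms and the factor $1/\delta$ are needed. We send pulses at many time scales. One set of constraints forces the controller to correct them slowly, and another detects the errors that accumulate meanwhile.

\begin{theorem}\label{th:low}
There are absolute constants $0<c\le1$ and $N_0$ with the following property. For all $N\ge N_0$ and $N^{-c}\le\delta\le1/2$, there is a system~(\ref{eq:sys}) with $m=n\le N$, $\U=\Pi=[-1,1]^n$ and $\kappa\le N$ for which
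\[
\alpha(\delta)\ge c\,\delta^{-1}\ln^2N.
\]
Consequently, in this range, the supremum of $\alpha(\delta)$ over all systems with box controls, box target and $m,n,\kappa\le N$ is $\Theta(\delta^{-1}\log^2N)$.
\end{theorem}
\begin{proof}
In this proof $L\ge768$ is a free integer parameter. Let $R\ge2$ be the largest integer with $2^{R/2}\le L/(768\delta)$, and put $T_0=2^{R+1}4^L$.

(\emph{Windows}). Let $\mathcal I$ be the set of intervals $[4i\cdot4^k,(4i+1)4^k)$ contained in $[0,T_0)$, with $i$ an integer and level $k\in\{0,\dots,L-1\}$. Then $\sum_{I\in\mathcal I}|I|=LT_0/4$. For integers $0\le T<2T_0$ and $0\le r\le R$, the \emph{window} $\mathcal I_{T,r}$ consists of the $I\in\mathcal I$ that satisfy~(\ref{eq:class}). All its intervals end by time $T$, and it has at most $2^r$ intervals of each level. Each $I$ belongs to $\mathcal I_{T,r}$ for exactly $2^r|I|$ values of $T$.

The intervals of a window are pairwise disjoint. For $r\ge1$ this follows from~(\ref{eq:disj}). For $r=0$, take two of them with $|J|\ge4|I|$. The $4$-adic intervals $[s_I,s_I+4|I|)$ and $[e_J,e_J+|J|)$ both contain $T$. The first is therefore contained in the second, and $s_I\ge e_J$.

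(\emph{Sign vectors}). Let $\chi$ be a nontrivial additive character of the field with $2^R$ elements. Let $p$ be a uniformly random polynomial of degree at most $3$ over that field. The signs $\chi(p(j))$, indexed by the field elements $j$, are uniform and $4$-wise independent. For a real vector $\beta$, the sum $Z=\sum_j\beta_j\chi(p(j))$ thus has $\E Z^2=|\beta|^2$ and $\E Z^4\le3|\beta|^4$. H\"older's inequality gives $\E|Z|\ge|\beta|/\sqrt3$.

In each window, label the intervals of each level by distinct field elements $j(I)$. For each $p$ and each $\epsilon\in\{\pm1\}^L$, define $a\in\R^{\mathcal I}$ by $a_I=\epsilon_k\,\chi(p(j(I)))$ if $I$ is in the window and has level $k$, and by $a_I=0$ otherwise. Call $\mathcal S_{T,r}$ this list of $2^{L+4R}$ vectors. Maximizing over $\epsilon$, averaging over $p$, and applying the Cauchy--Schwarz inequality at each level, we get
\begin{equation}\label{eq:signs}
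\sum_{I\in\mathcal I_{T,r}}|\beta_I|\le\sqrt{3\cdot2^r}\,\max_{a\in\mathcal S_{T,r}}\langle a,\beta\rangle\qquad\text{for all }\beta\in\R^{\mathcal I}.
\end{equation}
Let $A$ be the matrix whose rows are the members of all the lists, with repetitions. For a row $a$ taken from $\mathcal S_{T,r}$, put $T(a)=T$.

(\emph{The system}). Let $\Delta=\diag(1/|I|)_{I\in\mathcal I}$ and $\mu=2L^2/\delta^2$. The state is $x=(z,z',z'')$, the control is $u=(v,v',v'')$, and
\[
B=\begin{bmatrix}\Delta&0&0\\ A\Delta&\frac1{2T_0}\Id&0\\ -\mu A&0&\mu\,\Id\end{bmatrix},\qquad
w=\begin{bmatrix}\omega\\ A\omega\\ \mu b\end{bmatrix}.
\]
Here $\omega_I$ is the pulse on $I$ with sign $\sigma_I$, and the signs are independent and uniform. The function $b_a$ equals $1-\delta$ on $[T(a),T(a)+1)$ and zero elsewhere.

Every such demand belongs to $\D_\delta$. To see this, start from the origin, take each $v_I$ as in Lemma~\ref{le:pulse}(i), and put $v'=0$ and $v''=Av+b$. Then $z'=Az$ and $z''=0$. The intervals of a window are disjoint, so $|\langle a,z\rangle|\le3/8$ and $|\langle a,v\rangle|\le1/2$ for every row $a$. Moreover $\langle a,v(t)\rangle=0$ for $t\ge T(a)$, so $|v''_a|\le1-\delta$.

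(\emph{Corrections are slow}). Suppose that a causal controller keeps $x\in\alpha\Pi$ for all these demands. We may assume $\alpha\le L^2/\delta$, since otherwise the bound $\alpha=\Omega(L^2/\delta)$ that we seek already holds. Put $\bar v(T)=\int_T^{T+1}v$. Integrate $\dot z''_a=\mu(v''_a-\langle a,v\rangle-b_a)$ over $[T(a),T(a)+1)$ and use $v''_a\le1$. This gives
\[
\langle a,\bar v(T(a))\rangle\le\delta+2\alpha/\mu\le2\delta.
\]
By~(\ref{eq:signs}), $\sum_{I\in\mathcal I_{T,r}}|\bar v_I(T)|\le2\delta\sqrt{3\cdot2^r}$ for every window. Let $V_I$ be the sum of $|\bar v_I(T)|$ over the integers $T$ with $e_I\le T<s_I+2^{R+1}|I|$. For each such $T$, the interval $I$ lies in exactly one window $\mathcal I_{T,r}$. Summing over all windows,
\begin{equation}\label{eq:slow}
\sum_{I\in\mathcal I}V_I\le2T_0\sum_{r=0}^R2\delta\sqrt{3\cdot2^r}\le24\,\delta\,T_0\,2^{R/2}\le\frac{LT_0}{32}.
\end{equation}

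(\emph{Errors accumulate}). If $I\in\mathcal I_{T,R}$, then $|z_I(T)-z_I(e_I)|\le V_I/|I|$. Lemma~\ref{le:pulse}(ii) gives $\E|z_I(T)|\ge1/4-\E V_I/|I|$. There are $2^R|I|$ such times $T$, so by~(\ref{eq:slow})
\[
\sum_{T<2T_0}\ \sum_{I\in\mathcal I_{T,R}}\E|z_I(T)|\ge2^R\Big(\frac{LT_0}{16}-\frac{LT_0}{32}\Big)=\frac{2^RLT_0}{32}.
\]
On the other hand, the components of $z'-Az$ have modulus at most $1$ up to time $2T_0$. Hence $\langle a,z(T)\rangle\le\alpha+1$ for every row $a$. By~(\ref{eq:signs}), the same double sum is at most $2T_0\sqrt{3\cdot2^R}\,(\alpha+1)$. Therefore
\[
\alpha+1\ge\frac{2^{R/2}L}{64\sqrt3}\ge\frac{L^2}{64\cdot768\sqrt6\;\delta},
\]
and $\alpha=\Omega(L^2/\delta)$ for large $L$.

(\emph{Size}). We have $|\mathcal I|\le T_0$ and $2^R\le L^2/\delta^2$, and $A$ has $2T_0(R+1)2^{L+4R}$ rows. The entries of $B$ are at most $\mu$ in modulus, and those of
\[
B^{-1}=\begin{bmatrix}\Delta^{-1}&0&0\\ -2T_0A&2T_0\,\Id&0\\ A\Delta^{-1}&0&\mu^{-1}\Id\end{bmatrix}
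\]
are at most $2T_0$. So $\kappa\le2n^2\mu T_0$, and both $n$ and $\kappa$ are at most $(2^L/\delta)^{C_0}$ for an absolute constant $C_0$. For $\delta\ge N^{-1/(2C_0)}$, the choice $L=\lfloor(\log_2N)/(2C_0)\rfloor$ proves the first claim. The second follows from Theorem~\ref{th:up}, since $q\le2N$ and $1/\delta\le N$.
\end{proof}

\subsection{Comparison with saturated linear feedback}
Let $\sat$ clip each component to $[-1,1]$. The law studied in~\cite{BGP07} is $u=-\sat(kHx)$ with $BH=\Id$, and the decentralized law of~\cite{BBGP13} is $u=-\sat(kB^\top x)$. In the next example the two families coincide, and both are far from the bound of Theorem~\ref{th:up}.

\begin{example}
Let $n=4^j$, and let $H$ be the Sylvester--Hadamard matrix of order $n$. It is symmetric, $H^2=n\,\Id$, and its first row consists of ones. Take $B=H/n$ and $\U=\Pi=[-1,1]^n$. Then $\kappa=n$, so $\alpha(1/2)=O(\log^2n)$. The only right inverse of $B$ is $H=nB^\top$. We show that, for every $k\ge0$, the law $u=-\sat(kHx)$ needs a dilation of at least $\sqrt n/4-1/2$ on $\D_{1/2}$.

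The $j$th Kronecker power $y^0$ of $(1,1,1,-1)^\top$ satisfies $Hy^0=\sqrt n\,y^0$. Let $a(t)$ be the triangular wave of period $1$ and range $[-1,1]$, with $a(0)=0$. Put $y=a(t)y^0$, $f=-\frac12(1,\dots,1)^\top$ and $w=Bf-\dot y$. Then $w\in\D_{1/2}$, and $\zeta=H(x-y)$ obeys
\[
\dot\zeta_i=\tfrac12-\sat\big(k(\zeta_i+\sqrt n\,y_i^0a(t))\big).
\]
Suppose that $\zeta_i\le\sqrt n/4$ throughout a period. The values of $a$ are uniformly distributed on $[-1,1]$, and $\sat$ is odd and nondecreasing. So the mean of the saturated term is at most $\frac12\int_{-3/4}^{5/4}\sat(k\sqrt n\,s)\,ds\le\frac14$, and $\zeta_i$ gains at least $1/4$ over the period. In the opposite case $\zeta_i$ ends the period above $\sqrt n/4-1/2$, because $\dot\zeta_i\ge-1/2$.

Hence, at all large integer times, $\zeta_i\ge\sqrt n/4-1/2$ for every $i$. At those times $y=0$, and $x_1=\frac1n\sum_i\zeta_i\ge\sqrt n/4-1/2$.
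\end{example}

\section{Conclusions and future works}\label{sec:c}
Given a margin on the flows, one causal controller can serve every demand that could be served with foresight, and we have measured the extra storage that this takes. For ellipsoids and a fixed margin, the factor is of the order of the square root of the number of occupied time scales. For boxes, with size and condition number at most $N$ and margin $\delta\ge N^{-c}$, its worst-case order is $\delta^{-1}\log^2N$.

Several questions remain. We have not found the sharp dependence on $\delta$ in Theorem~\ref{th:ell}. The lower bound of Theorem~\ref{th:low} uses a box target and a general matrix, so Theorem~\ref{th:up} may be improvable for ellipsoidal targets or for incidence matrices. Finally, the controller~(\ref{eq:u}) has memory and large constants, and we do not know whether a static feedback can attain the same order.

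\end{document}
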